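# A Decay Condition for the Regularity of the Information Matrix of a Perceptron Network with Infinitely Many Hidden Units

Claude

*Autonomous unpublished manuscript*

**Abstract** – A three-layer perceptron network with finitely many hidden units has a positive definite Fisher information matrix exactly when it is irreducible. We ask whether this remains true for countably many hidden units with bounded input weights and biases, and show that the answer depends on the decay of the output weights $w_j$. Suppose that $w_j=O(e^{-\omega(j)})$. The equivalence holds if $\sum\omega(j)/j^2=\infty$, and the input-output map then determines an irreducible network. It fails if $\sum\omega(j)\log j/j^2<\infty$, in which case an irreducible network can have identically zero output. In particular, the decay $\exp(-j/\log j)$ is sufficient, while $\exp(-j/(\log j)^p)$ is insufficient for every $p>2$.

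**Keywords** – Multilayer perceptron, Information matrix, Irreducibility, Infinite network, Wolff–Denjoy series, Quasi-analyticity.

## 1 INTRODUCTION

A null vector of the Fisher information matrix is a change of the parameter that data cannot detect to first order. For finite three-layer perceptron networks, such changes are completely understood. Sussmann (1992) called a network irreducible if no hidden unit is constant, disconnected from the output, or a copy of another up to sign. He showed that an irreducible network is determined by its input-output map. Fukumizu (1996) proved that the same condition characterizes positive definiteness of the information matrix.

Later work has strengthened both theorems. Fefferman (1994) and Vlačić and Bölcskei (2021) obtained uniqueness theorems for deep networks. Grohs and Trödler (2026) extended Fukumizu's theorem to any depth, and Bioli et al. (2026) proved that irreducible three-layer networks form an embedded manifold. All these results assume finitely many units. For networks with a continuous density of hidden units, on the other hand, Sonoda et al. (2021) described an infinite-dimensional null space.

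We study the case in between, a convergent series of hidden units. Irreducibility and the information matrix keep their original definitions, but Fukumizu's proof meets an obstacle. That proof continues a linear relation from the real axis to a complex pole of a hidden unit. The poles of infinitely many units can accumulate along a curve and block the continuation. The question is how small the output weights of such a barrier can be.

An analogous question is classical for series $\sum A_j/(z-p_j)$ with bounded poles. Wolff (1921) found a nontrivial series that vanishes outside a disc, and Denjoy (1924) and Leont'eva (1968) found examples with rapidly decreasing coefficients. Sibilev (1996) identified divergence of $\sum j^{-2}\log(1/\varepsilon_j)$ as the uniqueness condition for a decreasing majorant $\varepsilon_j$ of $|A_j|$ (see Ross & Shapiro, 2002). Our sufficient condition is Sibilev's, and our counterexample uses the idea of successive corrections from this theory. Those theorems do not apply directly to perceptrons. A sigmoidal unit has an unbounded progression of poles with a common real residue, so placing one pole places infinitely many others.

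Our main theorem locates the critical decay of the output weights to within one logarithmic factor in the exponent. Section 2 sets up infinite networks and their information matrices. The theorem is stated and discussed in Section 3 and proved in Section 4. Section 5 describes what remains open.

## 2 DEFINITIONS AND PRELIMINARIES

### 2.1 Infinite Perceptron Networks

We write $\sigma(t)=1/(1+e^{-t})$. A *decay rate* is a positive nondecreasing sequence $\omega(j)$ such that $\omega(j)/\log j\to\infty$.

**Definition 1** For a decay rate $\omega$, let $\Theta_\omega$ be the vector space of all $\boldsymbol\theta=(\boldsymbol\eta;(\mathbf w_j,\mathbf u_j,\zeta_j)_{j\ge1})$, with $\boldsymbol\eta,\mathbf w_j\in\mathbf R^M$, $\mathbf u_j\in\mathbf R^L$ and $\zeta_j\in\mathbf R$, such that

$$\sup_j\left(e^{\omega(j)}|\mathbf w_j|+|\mathbf u_j|+|\zeta_j|\right)<\infty .$$

The *infinite perceptron network* with parameter $\boldsymbol\theta$ is

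$$\mathbf f(\mathbf x;\boldsymbol\theta)=\boldsymbol\eta+\sum_{j=1}^\infty\mathbf w_j\,\sigma(\mathbf u_j\cdot\mathbf x+\zeta_j).\tag{1}$$

**Definition 2** A finite or infinite network is *irreducible* if $\mathbf u_j\ne\mathbf 0$ and $\mathbf w_j\neq\mathbf 0$ for all $j$, and $(\mathbf u_j,\zeta_j)\ne\pm(\mathbf u_k,\zeta_k)$ for $j\ne k$.

### 2.2 Fisher Information Matrix

Let the input density $q$ be any probability density on $\mathbf R^L$ with finite second moments. Under additive Gaussian output noise with positive definite covariance $V$, the information matrix has the entries

$$I_{ab}(\boldsymbol\theta)=\int\left(\frac{\partial\mathbf f}{\partial\theta_a}\right)^TV^{-1}\frac{\partial\mathbf f}{\partial\theta_b}\;q(\mathbf x)\,d\mathbf x .$$

**Definition 3** The matrix $I(\boldsymbol\theta)$ is *positive definite* if $\sum_{a,b}v^aI_{ab}(\boldsymbol\theta)v^b>0$ for every nonzero $\mathbf v\in\Theta_\omega$. Otherwise it is *singular*.

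The derivative of the network in the direction $\mathbf v=(\boldsymbol\alpha_0;(\boldsymbol\alpha_j,\boldsymbol\beta_j,\gamma_j)_j)$ is

$$\partial_{\mathbf v}\mathbf f=\boldsymbol\alpha_0+\sum_j\left\{\boldsymbol\alpha_j\sigma(\mathbf u_j\cdot\mathbf x+\zeta_j)+\mathbf w_j(\boldsymbol\beta_j\cdot\mathbf x+\gamma_j)\sigma'(\mathbf u_j\cdot\mathbf x+\zeta_j)\right\}.\tag{2}$$

**Lemma 1** *The double series in Definition 3 converges absolutely. It is zero if and only if $\partial_{\mathbf v}\mathbf f$ vanishes on $\mathbf R^L$.*

**[Proof]** We have $\sum_a|v^a||\partial\mathbf f/\partial\theta_a|\le C(1+|\mathbf x|)$. Hence the series converges absolutely to $\int(\partial_{\mathbf v}\mathbf f)^TV^{-1}(\partial_{\mathbf v}\mathbf f)\,q\,d\mathbf x$. Since the $\mathbf u_j$ are bounded, eq.(2) converges locally uniformly in a complex neighborhood of $\mathbf R^L$. Its sum is real analytic, and so vanishes identically if it vanishes on a set of positive measure. **Q.E.D.**

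### 2.3 Finite Networks

We use the finite theorem in the following form.

**Theorem [Fukumizu]** *The partial derivatives of a finite three-layer perceptron network with respect to its parameters are linearly independent if and only if the network is irreducible.*

It follows that every finite principal submatrix of $I(\boldsymbol\theta)$ is positive definite when the infinite network is irreducible. Any null vector must then involve infinitely many units.

## 3 MAIN THEOREM

**Theorem 1** *Let $\omega$ be a decay rate.*

*(1) Assume*

$$\sum_j\frac{\omega(j)}{j^2}=\infty.\tag{3}$$

*Then, for every $\boldsymbol\theta\in\Theta_\omega$, the matrix $I(\boldsymbol\theta)$ is positive definite if and only if the network is irreducible.*

*(2) Assume*

$$\sum_j\frac{\omega(j)\log j}{j^2}<\infty.\tag{4}$$

*Then, for every $\varepsilon>0$, there is an irreducible network with $\boldsymbol\theta\in\Theta_\omega$ and $|\mathbf u_j|,|\zeta_j|\le\varepsilon$ whose output is identically zero. Every network in $\Theta_\omega$ with these hidden units has a singular information matrix.*

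The same conditions govern Sussmann's theorem.

**Corollary 1** *Under eq.(3), two irreducible networks in $\Theta_\omega$ with the same input-output map differ only by a permutation of the hidden units and by applications of $\sigma(-t)=1-\sigma(t)$. Under eq.(4), this is false.*

Part (1) covers output weights of order $e^{-cj}$ or $e^{-cj/\log j}$ for any $c>0$. It requires no separation of the hidden units, which may be dense in a ball. Part (2) covers $\exp(-j^\alpha)$ for every $0<\alpha<1$, and $\exp(-j/(\log j)^p)$ for every $p>2$. The theorem does not decide the rates with $1<p\le2$.

The bound on the input weights cannot be dropped from part (1) as stated. A classical symmetry of Lambert series shows this.

### Example

Let $L=M=1$, let $q$ be supported in $x<0$, and take $0<a<b<1$. For $x<0$,

$$\sum_{j\ge1}(-b)^j\sigma(jx+\log a)=-\sum_{j,k\ge1}(-b)^j(-a)^ke^{jkx}=\sum_{k\ge1}(-a)^k\sigma(kx+\log b).$$

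The difference of the two outer sums is an irreducible network with geometrically decreasing output weights, and it vanishes on the support of $q$.

## 4 MATHEMATICAL PROOFS

For part (1) we replace analytic continuation by an estimate of areas. For part (2) we approximate a function repeatedly by small networks, placing each new generation of poles slightly closer to the real axis. The letters $C$ and $c$ denote positive constants that may change from line to line, and $i=\sqrt{-1}$.

We need three classical facts.

**Proposition 1** (two-constants theorem; see Ransford, 1995) *Let $W\subset\mathbf C$ be a domain, $J\subset W$ a nondegenerate closed segment, and $P\subset W$ a compact set. There is $\vartheta\in(0,1)$ such that every holomorphic $\Phi$ with $|\Phi|\le1$ on $W$ and $|\Phi|\le\delta$ on $J$ satisfies $|\Phi|\le\delta^\vartheta$ on $P$.*

**Proposition 2** (Cauchy–Pompeiu formula; see Hörmander, 1990) *Let $U$ be a bounded domain with piecewise smooth boundary, and let $\psi\in C^1(\overline U)$. Then*

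$$\frac1{2\pi i}\int_{\partial U}\frac{\psi(\xi)\,d\xi}{\xi-\xi_0}-\frac1\pi\iint_U\frac{\bar\partial\psi(\xi)}{\xi-\xi_0}\,dA(\xi)$$

*equals $\psi(\xi_0)$ for $\xi_0\in U$, and equals zero for $\xi_0$ outside the support of $\psi$.*

**Proposition 3** (length-area principle; cf. Hayman, 1994) *Let $G$ be meromorphic near a closed disc $D$, and let $0<\rho<\rho'$. Suppose that $\{|G|\le\rho\}$ and $\{|G|\ge\rho'\}$ each have area at least $A_0>0$ in $D$. Suppose also that every value of modulus between $\rho$ and $\rho'$ is taken at most $m$ times in $D$. Then $Y=D\cap\{\rho<|G|<\rho'\}$ has area at least $cA_0m^{-1}\log(\rho'/\rho)$.*

**[Proof]** Put $d=\log(\rho'/\rho)$. By the relative isoperimetric inequality in a disc, each intermediate level set of $|G|$ has length at least $c\sqrt{A_0}$. The coarea formula gives $\iint_Y|G'/G|\ge c\sqrt{A_0}\,d$, and a change of variables gives $\iint_Y|G'/G|^2\le2\pi md$. The Cauchy–Schwarz inequality completes the proof. **Q.E.D.**

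### 4.1 A Uniqueness Lemma

**Lemma 2** *Assume eq.(3). Let $(u_j,\zeta_j)$ be real pairs, distinct up to sign, with $0<|u_j|\le R$. Let $\alpha_j,\beta_j,\gamma_j$ be real and $O(e^{-\omega(j)})$, and put*

$$f_j(z)=\alpha_j\sigma(u_jz+\zeta_j)+(\beta_jz+\gamma_j)\sigma'(u_jz+\zeta_j).$$

*If $F=\alpha_0+\sum_{j\ge1}f_j$ vanishes on $\mathbf R$, then all the coefficients are zero.*

**[Proof]** We may replace $\omega(j)$ by $\min(\omega(j),j)$. This preserves eq.(3), because whenever $\omega(j)>j$, the indices from $j$ to $2j$ contribute at least $1/4$ to the new series.

Fix a disc $D=\{|z|\le r\}$. Constants may depend on $r$. Let $P_j$ be the set of poles of $\sigma(u_jz+\zeta_j)$ in $|z|<3r$. It has at most $C$ points, all with $|\operatorname{Im}p|\ge\pi/R$. We have

$$|f_j(z)|\le Ce^{-\omega(j)}\Big(1+\sum_{p\in P_j}|z-p|^{-2}\Big),\qquad|z|\le2r.\tag{5}$$

Indeed, if $|u_j|\le\pi/(4r)$, the argument of $\sigma$ lies in $|\operatorname{Im}|\le\pi/2$, where $\sigma$ and $\sigma'$ are bounded. Otherwise we use $|\sigma|+|\sigma'|\le C(1+d^{-2})$, where $d$ is the distance to the poles of $\sigma$.

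By eq.(5), $\sum_j\iint_D|f_j|^{1/2}<\infty$, so the series $F$ converges almost everywhere. It vanishes in the strip $|\operatorname{Im}z|<\pi/R$ by the identity theorem.

*Step 1: $F=0$ almost everywhere.* Put $F_k=\alpha_0+\sum_{j\le2^k}f_j$ and $\rho_k=e^{-\omega(2^k)/4}$. Eq.(5) gives $\iint_D|F-F_k|^{1/2}\le C\rho_k$. Thus $X_k=D\cap\{|F-F_k|>\rho_k\}$ has area at most $C\rho_k^{1/2}$, and these areas are summable. Eq.(5) also gives $|F_k(0)|\le\rho_k$ for large $k$.

Let $3\rho_k<|\xi|\le1$. The function

$$(F_k(z)-\xi)\prod_{j\le2^k}\prod_{p\in P_j}(1-z/p)^2$$

is holomorphic and bounded by $\exp(C2^k)$ on $|z|\le2r$. Its modulus at $0$ is at least $2\rho_k\ge\exp(-2^k)$. By Jensen's formula, $F_k$ takes the value $\xi$ at most $C2^k$ times in $D$.

Suppose that $F\ne0$ on a subset of $D$ of positive area. For large $k$, the areas of $\{|F_k|\le3\rho_k\}$ and $\{|F_k|\ge\rho_{k-1}\}$ in $D$ are then bounded below by a positive constant. By Proposition 3, the set $Y_k=D\cap\{3\rho_k<|F_k|<\rho_{k-1}\}$ satisfies

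$$\operatorname{area}(Y_k)\ge c\,2^{-k}\left(\frac{\omega(2^k)-\omega(2^{k-1})}4-\log3\right).$$

This is trivial when the right side is not positive. By eq.(3) and summation by parts, the right sides have infinite sum.

However, $2\rho_k<|F|<2\rho_{k-1}$ on $Y_k\setminus X_k$, so these sets are disjoint. Hence $\sum_k\operatorname{area}(Y_k)<\infty$, a contradiction. Since $r$ was arbitrary, $F=0$ almost everywhere in $\mathbf C$.

*Step 2: principal parts cancel.* Fix $p\in\mathbf C$ and take $r>|p|+1$. By eq.(5),

$$\int_0^1\sum_j\Big(\sup_{|z-p|=\rho}|f_j(z)|\Big)^{1/4}d\rho<\infty.$$

For almost every $\rho$, therefore, the series converges uniformly on $|z-p|=\rho$, and its sum there is zero. Integrate $F$ and $(z-p)F$ term by term over these circles, and let $\rho\to0$. The residues contributed by $f_j$ are $O(e^{-\omega(j)})$, because a unit with a pole in $D$ has $|u_j|\ge\pi/r$. Dominated convergence shows that the principal parts of the $f_j$ at $p$ sum to zero.

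*Step 3: isolating one unit.* Here we adapt the argument of Fukumizu (1996). Suppose that $J=\{j:(\alpha_j,\beta_j,\gamma_j)\ne0\}$ is nonempty. Choose $j\in J$ with $3|u_j|>\sup_{l\in J}|u_l|$, and put $p=(\pi i-\zeta_j)/u_j$.

If $p$ is a pole of the unit $l\in J$, then $(u_l,\zeta_l)=k(u_j,\zeta_j)$ for an odd integer $k$. Our choice forces $|k|=1$, and so $l=j$. By Step 2, $f_j$ has no pole at $p$. The coefficient of the double pole gives $\beta_jp+\gamma_j=0$, so $\beta_j=\gamma_j=0$ because $p$ is not real. Then $\alpha_j=0$ as well, a contradiction. Thus $J$ is empty and $\alpha_0=0$. **Q.E.D.**

### 4.2 An Approximation Lemma

Fix $a\ge1$. In this subsection $C$ and $c$ depend only on $a$. Define

$$\kappa(z)=\frac{|\operatorname{Im}z|}{1+|\operatorname{Re}z|},\qquad\Omega(t)=\{z:\kappa(z)<t\},\qquad\tau(z)=\tanh\frac{\pi z}2=2\sigma(\pi z)-1.$$

For $p=b+is$ with $s>0$, we call $T_p(z)=\tau((z-b)/s)$ a *unit of height $s$*. Its poles are the points $b+iks$ with $k$ odd. They have residue $2s/\pi$, and $\kappa(b+iks)=|k|\kappa(p)$. A *sum* is a finite expression $A=\alpha_0+\sum\alpha_kT_{p_k}$, and its norm is $\|A\|=\sum_{k\ge0}|\alpha_k|$. We write $T_*=T_{6ai}$.

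If $1\le t<t'\le6a$, $\kappa(z)\le t$ and $\kappa(p)\ge t'$, then

$$|z-p|\ge c(t'-t)|\operatorname{Im}p|,\qquad|T_p(z)|\le\frac C{t'-t}.\tag{6}$$

The first inequality holds because the Lipschitz function $|\operatorname{Im}z|-t(1+|\operatorname{Re}z|)$ is at most $0$ at $z$ and at least $(1-t/t')|\operatorname{Im}p|$ at $p$. Applying it to every pole of $T_p$ gives the second.

**Lemma 3** *There is $\Lambda=\Lambda(a)\ge3$ with the following property. Let $n\ge\Lambda$ be an integer, and let*

$$n\le S\le e^n,\qquad g\ge e^{-n},\qquad2a\le t-4g<t\le3a.$$

*There is a finite set $\mathcal H$ of heights, depending only on these numbers, such that the following holds. If $F$ is holomorphic on $\Omega(t)$, real on $\mathbf R$, and satisfies $|F(z)|\le e^{-n|z|/S}$, then some sum $A$ with real coefficients satisfies:*

*(i) $A$ has at most $\Lambda ng^{-1}\log S$ units $T_p$, all with height in $\mathcal H$ and $\kappa(p)\ge t-2g$;*

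*(ii) $\|A\|\le e^{\Lambda n}$;*

*(iii) $|F(z)-A(z)|\le e^{-n}e^{-2n|z|/(\Lambda S)}$ on $\Omega(t-4g)$.*

**[Proof]** Let $K\ge4$ be a large constant, to be fixed in terms of $a$ at the end of Step 4. The constants $C_K$ and $c_K$ may depend on $a$ and $K$, whereas $C$ and $c$ do not depend on $K$. We take $n$ large in terms of $a$ and $K$. Factors $S$, $1/g$ and $C_K$ can then be absorbed into $e^{Cn}$.

*Step 1: heights and blocks.* Let $\Gamma=\partial\Omega(t-g)$, and put

$$\Gamma_0=\{p\in\Gamma:\operatorname{Im}p>0,\ |p|\le KS\}\cup[i(t-g),6ai].$$

Cover $\Gamma_0$ by at most $C_Kg^{-1}\log S$ discs $\Delta_\nu$ with centers $p_\nu\in\Gamma_0$ and radii $cgs_\nu$, where $s_\nu=\operatorname{Im}p_\nu$. Take $c$ so small that $|\kappa(p)-\kappa(p_\nu)|<g$ and $0<\operatorname{Im}p<2s_\nu$ on the concentric disc $4\Delta_\nu$.

Put $r_l=50ae^K2^l$ and $d_l=16ae^Kr_l$. Let $m$ be the first index with $r_m\ge Ke^KS$. Define

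$$\mathcal H=\{6a\}\cup\{s_\nu,\ s_\nu+e^{-Kn/2}\}_\nu\cup\{d_0,\dots,d_m\},\qquad y=n/d_m.$$

Then $\#\mathcal H\le C_Kg^{-1}\log S$, the largest height is $d_m\le C_KS$, and $12ay\le1$.

A *block* is a sum $B=\alpha_0+\sum\alpha_kT_{b_k+is}$, with complex coefficients and a single height $s\in\mathcal H$, such that $\kappa(b_k+is)\ge t-2g$ and

$$\sum_k\alpha_ke^{\pm\mu\pi b_k/s}=0\qquad\text{for all integers }1\le\mu<ys/\pi.\tag{7}$$

There are at most $2n$ equations in (7), and none if $s\le12a$. We have $|b_k|\le s$, and

$$T_p(z)=\pm\Big(1+2\sum_{\mu\ge1}(-1)^\mu e^{\mp\mu\pi(z-b)/s}\Big)\qquad\text{for }\pm\operatorname{Re}(z-b)>0.$$

Therefore every block satisfies

$$|B(z)-B(\pm\infty)|\le3\|B\|e^{-y|\operatorname{Re}z|/2}\qquad\text{for }\pm\operatorname{Re}z\ge2s.\tag{8}$$

*Step 2: auxiliary functions.* Let $Z=\{|\operatorname{Im}w|\le\frac12+3a|\operatorname{Re}w|\}$. Choose $R=R(a)\ge\coth(\pi/(24a))$ with $|\tau|\le R$ on $Z$. Define

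$$Q(\xi)=\frac{(1-\xi^2)^n}{\prod_{k=1}^{2n}\left(\xi-R-1-\frac k{2n}\right)},\qquad B_{s,\xi}(z)=\frac{Q(\tau(z/s))}{\xi-\tau(z/s)}.$$

We have $|Q|\le e^{Cn}$ on $|\xi|\le R$. The residues of $Q$ are also at most $e^{Cn}$, since $(2n)^{2n-1}/((k-1)!\,(2n-k)!)\le e^{Cn}$. For real $\xi=\coth(\pi b/(2s))$, the addition formula gives

$$\frac1{\xi-\tau(z/s)}=\frac{T_{b+is}(z)+\xi}{\xi^2-1}.\tag{9}$$

If $s\ge12a$ and $\xi\ge R$, then $|b|/s\le1/(12a)$, and hence $\kappa(b+is)\ge6a$.

Now let $s\in\mathcal H$, $s\ge12a$ and $\kappa(b+is)\ge t-2g$. Suppose that $\xi=\coth(\pi b/(2s))$ lies in $[-R,R]\cup[R+3,R+4]$. Note that $|\xi|\ge\coth(\pi/(4a))>1$. Partial fractions and eq.(9) express $B_{s,\xi}$ as a sum of norm at most $e^{Cn}$. All its units other than $T_{b+is}$ have $\kappa\ge6a$.

The factor $(1-\tau^2)^n$ makes $B_{s,\xi}(x)=O(e^{-n\pi|x|/s})$ on $\mathbf R$, so the equations in (7) hold for all $\mu<n$. Thus $B_{s,\xi}$ is a block. The proof of eq.(8) gives

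$$|B_{s,\xi}(z)|\le e^{Cn}e^{-n|\operatorname{Re}z|/s}\qquad\text{for }|\operatorname{Re}z|\ge2s.\tag{10}$$

We also use the rational cutoff functions

$$h(w)=(1+w^2)^{-2n}\sum_{k=0}^n\binom{2n}kw^{2k},\qquad h_l(z)=h(z/r_l).$$

For $\kappa(z)\le5a$ and $w=z/r_l$, we have $|\operatorname{Im}w|\le\frac12+5a|\operatorname{Re}w|$, so $|1+w^2|\ge c(1+|w|^2)$. The binomial theorem then gives

$$|h_l(z)|\le e^{Cn}\min(1,r_l/|z|)^n,\qquad|1-h_l(z)|\le e^{Cn}\min(1,|z|/r_l)^n.\tag{11}$$

*Step 3: distant poles.* We argue by duality. Let $\lambda$ be a linear functional of norm at most $1$ on the space of bounded holomorphic functions on $\Omega(t-3g)$. Put

$$\delta(\lambda)=\sup\{|\lambda(B)|:B\text{ a block},\ \|B\|\le1\}.$$

In Steps 3 and 4 we assume $\delta(\lambda)\le e^{-K'n}$, where $K'\ge K$ will be chosen in terms of $a$ and $K$. We first prove a quantitative form of Runge's pole-shifting argument: for $G$ holomorphic on $\Omega(6a)$,

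$$|\lambda(h_mG)|\le e^{(C-K)n}\sup_{\Omega(5a)}|G|.\tag{12}$$

Consider the compact sets

$$\begin{aligned}E&=\{\pm1\}\cup\tau\big(\{|\operatorname{Im}w|\le3a/d_0+3a|\operatorname{Re}w|\}\big),\\P&=\tau\big(\{|w|\le1/(8a),\ |\operatorname{Im}w|\ge5a/d_0+3a|\operatorname{Re}w|\}\big).\end{aligned}$$

They depend only on $a$ and $K$, and $E\subset\{|\xi|\le R\}$. The set $P$ lies in the unbounded component of $\mathbf C\setminus E$. To see this, move $w$ vertically away from the real axis to $\operatorname{Re}w\pm i$, and then horizontally to the pole $\pm i$. The quantity $|\operatorname{Im}w|-3a|\operatorname{Re}w|$ does not decrease along this path, nor when a period $2ik$ of $\tau$ is added to a point of the path.

The function $\xi\mapsto\lambda(B_{d_l,\xi})$ is holomorphic off $E$ and bounded by $e^{Cn}/\operatorname{dist}(\xi,E)$. By Step 2, it is bounded by $e^{Cn}\delta(\lambda)$ on $[R+3,R+4]$. Apply Proposition 1 in a fixed domain, relatively compact in $\mathbf C\setminus E$, that contains $P$ and this segment. With $K'=K/\vartheta$ we obtain

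$$|\lambda(B_{d_l,\xi})|\le e^{(C-K)n}\qquad(\xi\in P,\ 0\le l\le m).\tag{13}$$

Normalize $|G|\le1$ on $\Omega(5a)$. Write $h_mG=\sum_{l=0}^mG_l$, where $G_0=h_0G$ and $G_l=(h_l-h_{l-1})G$ for $l\ge1$. Let $\chi_l$ be a smooth function with values in $[0,1]$ and gradient at most $C_K/r_l$. We take it equal to $1$ for $e^{-K}\le|z|/r_l\le e^K$ and supported in $\frac12e^{-K}\le|z|/r_l\le2e^K$. For $l=0$ the lower bounds on $|z|$ are omitted. By eq.(11), $|G_l|\le e^{Cn}$ on $\Omega(5a)$, and $|G_l|\le e^{(C-K)n}$ wherever $\chi_l\ne1$.

The map $\xi=\tau(z/d_l)$ is injective on $|z|\le d_l/2$, where $|\xi|\le1$ and $|1/Q(\xi)|\le e^{Cn}$. Let $U_l$ be the image of $\Omega(5a)\cap\{|z|<d_l/2\}$, and regard $\psi=\chi_lG_l/Q$ as a function of $\xi\in\overline{U_l}$.

The support of $\psi$ meets $\partial U_l$ only in $P$. Indeed, $\chi_l$ is supported in $|z|\le d_l/(8a)$. At a point of this support with $\kappa(z)=5a$, the quantity $|\operatorname{Im}z|-3a|\operatorname{Re}z|$ is at least $5a$ if $l=0$. If $l\ge1$, it is at least $|z|/5\ge5a2^l$.

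For $z\in\Omega(3a)$ and $\xi_0=\tau(z/d_l)$, Proposition 2 gives

$$\chi_l(z)G_l(z)=\frac1{2\pi i}\int_{\partial U_l}\psi(\xi)B_{d_l,\xi}(z)\,d\xi-\frac{Q(\xi_0)}\pi\iint_{U_l}\frac{\bar\partial\psi(\xi)}{\xi-\xi_0}\,dA(\xi).$$

This holds also for $|z|\ge d_l/2$. In that case $\xi_0$ is outside the support of $\psi$, because $z/d_l\in Z$ and $Z$ contains no point $w+2ik$ with $|w|\le1/(8a)$ and $k\neq0$.

The area term and $(1-\chi_l)G_l$ are uniformly bounded by $e^{(C-K)n}$. The length of $\partial U_l$ is at most $C$. Applying $\lambda$ and using eq.(13), we get $|\lambda(G_l)|\le e^{(C-K)n}$. Since $m\le Cn$, eq.(12) follows.

*Step 4: nearby poles.* We next show that $\lambda(F)$ is small. By eq.(11) and $r_m\ge Ke^KS$, for any function $B$ on $\Omega(t-3g)$,

$$|B(z)|\le e^{Cn}e^{-cn|z|/(KS)}\quad\Longrightarrow\quad|(1-h_m)B|\le e^{(C-K)n}.\tag{14}$$

Here we used the boundedness of $ve^{-cv}$, with $v=|z|/(KS)$. Define

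$$\varphi(p)=\lambda\left(\frac{h_m(z)}{z-p}\right).$$

This is holomorphic for $\kappa(p)>t-3g$, and $|\varphi(p)|\le e^{Cn}$ for $\kappa(p)\ge t-2g$.

Let $p=b+is\in4\Delta_\nu$ with $s\in\mathcal H$. Then $s\le2KS$. We choose a function $B$ as follows.

- If $s\le12a$, let $B=\frac\pi{2s}(T_p-T_*)$.
- If $s>12a$, then $p_\nu\in\Gamma$, so $\kappa(p)\le3a$ and $|b|/s\ge1/(4a)$. Thus $\xi=\coth(\pi b/(2s))$ lies in $[-R,R]$. The coefficient of $T_p$ in $B_{s,\xi}$ is $Q(\xi)/(\xi^2-1)$, which has modulus at least $e^{-Cn}$. Let $B$ be the multiple of $B_{s,\xi}$ in which this coefficient is $\pi/(2s)$.

In both cases $|\lambda(B)|\le e^{Cn}\delta(\lambda)$. Moreover, $B$ satisfies the hypothesis of eq.(14). This follows from eqs.(6) and (10) in the second case, and from $|B|\le Cg^{-1}e^{-c|z|}$ and $n\le S$ in the first.

In both cases $B-\frac\pi{2s}T_p$ is a sum of norm at most $e^{Cn}$ whose units have $\kappa\ge6a$. The poles of $T_p$ other than $p$ and $\bar p$ also have $\kappa\ge6a$. Hence

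$$G(z)=B(z)-\frac1{z-p}-\frac1{z-\bar p}$$

is holomorphic on $\Omega(6a)$, and eq.(6) bounds it by $e^{Cn}$ on $\Omega(5a)$. By eqs.(12) and (14),

$$|\varphi(p)+\varphi(\bar p)|=|\lambda(B)-\lambda((1-h_m)B)-\lambda(h_mG)|\le e^{(C-K)n}.\tag{15}$$

The pairs of nearby heights in $\mathcal H$ allow us to separate the two terms. By Cauchy's estimate, $\Psi(b,s)=\varphi(b+is)+\varphi(b-is)$ has second derivatives bounded by $e^{Cn}$ on $3\Delta_\nu$. Let $p$ lie on the horizontal diameter of $2\Delta_\nu$. Eq.(15) applies at $p$, $p+e^{-Kn/2}$ and $p+ie^{-Kn/2}$. Taking difference quotients, we find that

$$\partial_b\Psi=\varphi'(p)+\varphi'(\bar p),\qquad\partial_s\Psi=i(\varphi'(p)-\varphi'(\bar p))$$

are bounded by $e^{(C-K/2)n}$. So are $\varphi'(p)$ and $\varphi'(\bar p)$. Proposition 1, applied after rescaling $3\Delta_\nu$ to a fixed disc, gives $|\varphi'|\le e^{(C-cK)n}$ on $\Delta_\nu$ and on its mirror image.

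Eq.(12) gives $|\varphi(\pm6ai)|\le e^{(C-K)n}$. Integrating $\varphi'$ along $\Gamma_0$ and its mirror image, we obtain $|\varphi|\le e^{(C-cK)n}$ on $\Gamma\cap\{|p|\le KS\}$. Cauchy's integral for $F$ over $\Gamma$ converges in the supremum norm on $\Omega(t-3g)$, and hence

$$\lambda(h_mF)=-\frac1{2\pi i}\int_\Gamma F(p)\varphi(p)\,dp.$$

The part with $|p|>KS$ is at most $e^{(C-K)n}$, by the decay of $F$. Eq.(14) also applies to $F$. Therefore $|\lambda(F)|\le e^{(C-cK)n}$. We now fix $K$ so that this is at most $e^{-4n}$.

*Step 5: existence of an approximation.* Since $|\lambda(F)|\le1$ in any case, we have proved

$$|\lambda(F)|\le e^{-4n}+e^{K'n}\delta(\lambda)$$

for every $\lambda$ of norm at most $1$. By the Hahn–Banach theorem, some finite sum $A'$ of blocks satisfies $\|A'\|\le e^{K'n}$ and $|F-A'|\le2e^{-4n}$ on $\Omega(t-3g)$. Taking real parts of the coefficients preserves these properties, because $F(\bar z)=\overline{F(z)}$.

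We have $|A'(\pm\infty)|\le2e^{-4n}$. After subtracting a combination of the blocks $1$ and $T_*$, we may therefore assume

$$A'(\pm\infty)=0,\qquad\|A'\|\le2e^{K'n},\qquad|F-A'|\le Ce^{-4n}.$$

By eqs.(6) and (8), every sum $A$ of blocks with $A(\pm\infty)=0$ and $\|A\|\le2e^{K'n}$ satisfies

$$|A(z)|\le\exp(C_Kn-c_Kn|z|/S)\qquad\text{on }\Omega(t-3g).\tag{16}$$

*Step 6: the number of units.* Choose $K''$, depending on $a$ and $K$, so that the right side of eq.(16) is at most $e^{-4n}$ for $|z|\ge K''S$. By eq.(6), we can cover $\partial\Omega(t-4g)\cap\{|z|\le K''S\}$ by at most $C_Kg^{-1}\log S$ discs whose doubles lie in $\Omega(t-3g)$.

Consider the real sums $A$ that use only units of $A'$ and meet the following conditions: they satisfy eq.(7) at each height, they vanish at $\pm\infty$, and they agree with $A'$ to order $n'$ at the centers of these discs. Here $n'$ is a large constant multiple of $n$. These conditions are at most $C_Kng^{-1}\log S$ real linear equations, and $A'$ solves them. A solvable linear system has a solution of least $\ell^1$ norm with no more nonzero entries than equations. Let $A$ be such a solution. It satisfies (i), (ii) and eq.(16).

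If $n'/n$ is large enough, the Schwarz lemma and eq.(16) give $|A-A'|\le2e^{-4n}$ on the discs. The same bound holds for $|z|\ge K''S$, and so on all of $\Omega(t-4g)$ by the maximum principle. Thus $|F-A|\le e^{-3n}$ there. The function $F-A$ also satisfies a bound of the form (16). The geometric mean of these two bounds, with weight $2/(C_K+3)$ on the second, gives (iii) for large $\Lambda$. **Q.E.D.**

### 4.3 Proof of the Main Theorem

**Part (1).** If the network is reducible, it has a reducible finite subnetwork. Fukumizu's theorem then supplies a null vector with finitely many nonzero entries.

Conversely, let the network be irreducible and let $\partial_{\mathbf v}\mathbf f=\mathbf 0$. For $\mathbf x$ outside countably many hyperplanes, the numbers $\mathbf u_j\cdot\mathbf x$ are nonzero and the pairs $(\mathbf u_j\cdot\mathbf x,\zeta_j)$ are distinct up to sign. Restrict each component of eq.(2) to the line $\mathbf R\mathbf x$ and apply Lemma 2. We obtain

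$$\boldsymbol\alpha_0=\boldsymbol\alpha_j=\mathbf 0,\qquad\gamma_j\mathbf w_j=\mathbf 0,\qquad(\boldsymbol\beta_j\cdot\mathbf x)\mathbf w_j=\mathbf 0.$$

Since $\mathbf w_j\ne\mathbf 0$ and such $\mathbf x$ are dense, $\mathbf v=\mathbf 0$. By Lemma 1, $I(\boldsymbol\theta)$ is positive definite.

**Part (2).** Using only the first input and output coordinates, we may assume $L=M=1$. Take $a\ge1$ with $\pi/(2a)\le\varepsilon$, and let $\Lambda$ be given by Lemma 3. Constants may now depend on $\omega$. Put

$$\rho=1+\frac1{4\Lambda},\qquad n_k=\lceil\rho^k\rceil,\qquad S_k=\Lambda^k,\qquad N_k=\min\{j:\omega(j)>n_k\}.$$

The sum of the $n_k$ with $N_k\le j$ is at most $C\omega(j)$. Hence

$$\sum_k\frac{n_k\log N_k}{N_k}\le C\sum_kn_k\sum_{j\ge N_k}\frac{\log j}{j^2}\le C\sum_j\frac{\omega(j)\log j}{j^2}<\infty.$$

Eq.(4) and monotonicity imply $\omega(j)\le Cj$, so $\log N_k\ge ck$ for large $k$. Thus $\sum_kkn_k/N_k<\infty$, and the sequence

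$$g_k=\frac1{k^2}+C_1\sum_{l\ge k}\rho^{-(l-k)/2}\,\frac{l\,n_l}{N_l}$$

is summable. For $k\le l$ we have $\Lambda n_kg_k^{-1}\log S_k\le(C/C_1)\rho^{-(l-k)/2}N_l$. Fix $C_1$ so large that

$$\sum_{k\le l}\Lambda n_kg_k^{-1}\log S_k\le N_l/2\qquad\text{for all }l.\tag{17}$$

There are constants $C_2$ and $c_2$ such that $|T_{is}(z)-T_*(z)|\le C_2e^{-c_2|z|}$ on $\Omega(3a)$ for all $s\in(6a,7a)$. Choose $k_0$ so large that $4\sum_{k\ge k_0}g_k\le a$ and $n_{k_0}/S_{k_0}\le c_2$. We also require, for all $k\ge k_0$, that $N_k>4$ and that $n_k,S_k,g_k$ meet the conditions of Lemma 3. Set $t_{k_0}=3a$ and $t_{k+1}=t_k-4g_k$.

These choices determine finite sets of heights $\mathcal H_k$, independently of the functions to be approximated. Choose $s\in(6a,7a)$ outside their union, and put

$$F_{k_0}=(T_{is}-T_*)/C_2,\qquad F_{k+1}=e^{n_k}(F_k-A_k),$$

where $A_k$ is given by Lemma 3 for $F_k$ and $(n_k,S_k,g_k,t_k)$. Since $n_{k+1}\le2n_k$, property (iii) shows that $F_{k+1}$ satisfies the hypothesis of the next application. We obtain, on $\mathbf R$,

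$$F_{k_0}-\sum_{k\ge k_0}\varepsilon_kA_k=0,\qquad\varepsilon_k=\exp\Big(-\sum_{k_0\le l<k}n_l\Big).\tag{18}$$

By the choice of $\rho$, we have $\varepsilon_k\le Ce^{-4\Lambda n_k}$. Hence (ii) gives $\sum_{l\ge k}\varepsilon_l\|A_l\|\le Ce^{-n_k}$.

List the units of eq.(18) in order of first appearance, and collect equal units. If the $j$th unit first appears in $A_k$, then (i) and eq.(17) give $j\le N_k/2+2<N_k$, so $\omega(j)\le n_k$. Its total coefficient is therefore $O(e^{-\omega(j)})$. Deleting units with coefficient zero only lowers the indices, and so preserves this bound.

The unit $T_{is}$ is not deleted, because its height occurs in no $A_k$. By Fukumizu's theorem, infinitely many units must then remain.

Finally, $T_{b+is}(x)=2\sigma(ux+\zeta)-1$ with $u=\pi/s>0$ and $\zeta=-\pi b/s$. Every unit has $\kappa\ge2a$, so $u,|\zeta|\le\pi/(2a)\le\varepsilon$. Thus eq.(18) is an irreducible network in $\Theta_\omega$ with zero output. Its output bias and output weights define a nonzero direction $\mathbf v=(\eta;(w_j,0,0)_j)$. By eq.(2), $\partial_{\mathbf v}f=0$ at every network with the same hidden units, and Lemma 1 shows that the information matrix is singular. **Q.E.D.**

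**[Proof of Corollary 1]** Assume eq.(3). Normalize both networks so that the first nonzero coordinate of each $\mathbf u_j$ is positive. Interleave the terms of their difference, and collect equal units at their first occurrence. The coefficients are $O(e^{-\omega(\lceil j/2\rceil)})$, and this rate also satisfies eq.(3). Lemma 2, applied on a line as in part (1), shows that they all vanish.

Under eq.(4), compare the network of part (2) with the one obtained by doubling $\boldsymbol\eta$ and all the $\mathbf w_j$. **Q.E.D.**

## 5 CONCLUSION

Irreducibility continues to characterize regularity of the information matrix at infinite width, provided that the input weights are bounded and the output weights decay almost geometrically. Under the same condition, the input-output map determines an irreducible network. Slightly slower decay permits a redundancy that involves infinitely many units and cannot be seen in any finite principal submatrix.

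A factor $\log j$ separates conditions (3) and (4), and we have not determined the exact threshold between them. In our construction, this factor is the number of length scales on which each generation of units must correct the error. We have also left open the case of unbounded input weights with an everywhere positive input density.
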